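# Typical transition graphs of strongly interacting stationary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay and Wennekers showed that Markov chains which locally maximize stochastic interaction are nearly deterministic. We ask how much branching remains. We consider the local maximizers among all stationary chains on $N$ binary units, and count them by their transition graphs on the states of positive probability. A dimension argument allows at most $2N$ branching nodes. We prove that this bound is asymptotically sharp for almost every such graph.

As $N\to\infty$, the number of graphs is $(2^N)!\,2^{6N^2+O(N\log N)}$. Almost all of them have $2N-O(\log N)$ branching nodes, of which all but $O(\log N)$ have exactly two successors. The entropy of the corresponding chains is $2^{-N}$ up to polynomial factors. Moreover, for large $N$ the dimension bound is the only restriction on the shape of a strongly connected transition graph, up to subdivision of edges.

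## 1 Introduction

Stochastic interaction measures how far the joint dynamics of several units is from a family of independent Markov chains [3]. Its maximization has been proposed as a principle of neural organization, which raises the question of what dynamics this principle selects.

Ay and Wennekers [5] studied the interaction $I(p,K)$ as a function of a distribution $p$ and a kernel $K$ that vary independently. For $N$ binary units they proved that, at a local maximizer, each state of positive probability has at most $N+1$ successors. The entropy of a transition is therefore at most $\ln(N+1)$.

Their simulations, which were restricted to stationary chains with parallel update, showed more. The entropy was far below the bound, and no branching node had more than two successors. Yet completely deterministic chains were rare. This suggests that the bounds can be improved greatly for most maximizers, but not all the way to determinism.

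We prove a statement of this kind for maximization over all stationary chains, with each transition graph counted once. In almost every graph the number of successors of a state is $O(\log N)$, and the entropy is exponentially small. In contrast, the number of branching nodes is within $O(\log N)$ of its largest possible value $2N$. The main step is a lower bound: we construct so many maximizers with $2N$ branching nodes that they outnumber all graphs with appreciably fewer.

The closest earlier work is [5] and its continuation to systems with input [13]. The static analogue is the maximization of divergence from an exponential family. For that problem there are support bounds [2], optimality conditions [7], algorithms [1, 11], and results on the global maximizers of multi-information [4]. Sparse strongly connected graphs, without any optimality requirement, are enumerated in [9, 10]. We know of no earlier estimate for the number of local maximizers of stochastic interaction or for their typical branching.

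Section 2 fixes the notation and Section 3 states the results. Section 4 describes the construction, and Section 5 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Stationary Chains and Their Graphs

Throughout, we write
$$\Omega:=\{-1,1\}^N,\qquad M:=2^N,\qquad d:=2N .$$
Vector norms are Euclidean, and implied constants are absolute, unless stated otherwise.

A *stationary chain* is a pair $(p,K)$ consisting of a distribution and a Markov kernel on $\Omega$ with $pK=p$. The set of these pairs carries the Euclidean topology. Each pair defines a *flow*
$$P(\omega,\omega'):=p(\omega)K(\omega'\,|\,\omega),$$
that is, a distribution on $\Omega\times\Omega$ with equal marginals. Any real function on $\Omega\times\Omega$ with equal marginals is called a *circulation*.

The *transition graph* of $(p,K)$ has vertex set $\operatorname{supp}p$ and edge set $\operatorname{supp}P$. Loops are allowed. A *branching node* is a vertex with at least two successors. The *excess* $b$ is the number of edges minus the number of vertices, so that
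$$b=\sum_{\omega\in\operatorname{supp}p}\big(|\operatorname{supp}K(\cdot\,|\,\omega)|-1\big).$$

Cycles are always directed and simple. Every flow is a positive combination of indicator functions of cycles. Hence a transition graph is a disjoint union of strongly connected components. If there are $r$ components, the circulations on the graph form a space of dimension $b+r$.

### 2.2 Entropy and Interaction

The conditional entropy of a chain is
$$h(P):=H(p,K)=-\sum_{\omega,\omega'}P(\omega,\omega')\ln K(\omega'\,|\,\omega).$$
Let $P_\nu$ be the law of $(\omega_\nu,\omega'_\nu)$ under $P$, with marginal $p_\nu$ and kernel $K_\nu$. We take the entropic representation in [5, Proposition 3.1] as the definition of the interaction:
$$I(P):=I(p,K)=\sum_{\nu=1}^N h(P_\nu)-h(P).$$
For $N\ge2$ its maximal value is $N\ln2$. It is attained by the uniform distribution together with a cyclic shift of the units.

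With $\odot$ denoting the coordinatewise product, put
$$\psi(\omega,\omega'):=(\omega',\ \omega\odot\omega')\in\mathbb R^d,\qquad \mu(P):=\sum_{\omega,\omega'}P(\omega,\omega')\,\psi(\omega,\omega').$$
For a set $\Gamma$ of edges, $s(\Gamma)$ denotes the sum of $\psi$ over $\Gamma$. If $\mu(P)=(a,c)$, stationarity gives
$$P_\nu(\sigma,\tau)=\tfrac14\big(1+a_\nu(\sigma+\tau)+c_\nu\sigma\tau\big).\tag{1}$$
Thus $\sum_\nu(\ln2-h(P_\nu))$ is a function $\Phi$ of $\mu(P)$. Maximizing $I$ means minimizing the *defect*
$$\Delta(P):=N\ln2-I(P)=\Phi(\mu(P))+h(P).\tag{2}$$

The $\nu$th summand of $\Phi$ is a continuous function of $(a_\nu,c_\nu)$ on a compact triangle, and it is positive except at the origin. Its Taylor expansion there begins with $(a_\nu^2+c_\nu^2)/2$. Consequently there are absolute constants $c_1,c_2>0$ with
$$c_1|\mu|^2\le\Phi(\mu)\le c_2|\mu|^2,\qquad \Phi(\mu)=\tfrac12|\mu|^2+O(|\mu|^3).\tag{3}$$

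## 3 Branching of Strongly Interacting Chains

From now on, *local maximizer* means a local maximizer of $I$ in the set of all stationary chains on $\Omega$. Let $\mathcal L_N$ be the set of transition graphs of local maximizers. The vertices of these graphs are labelled by their states. We count graphs because the rows of $K$ outside $\operatorname{supp}p$ have no effect on $I$.

We begin with a necessary condition.

**PROPOSITION 3.1.** *Every graph in $\mathcal L_N$ has excess at most $2N$. In particular, it has at most $2N$ branching nodes.*

This adapts the convexity argument of [2, 5] to circulations. A similar count limits randomization in constrained Markov decision processes [12]. Our main results show that the bound cannot be improved substantially, even after discarding most of the maximizers.

**THEOREM 3.2.** *There is a constant $C$ such that, for all sufficiently large $N$,*
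$$(2^N)!\;2^{6N^2-CN\ln N}\ \le\ |\mathcal L_N|\ \le\ (2^N)!\;2^{6N^2+CN}.$$
*The lower bound already holds for the graphs in $\mathcal L_N$ that are strongly connected, contain all states, and have exactly $2N$ branching nodes. The deterministic graphs, those without branching nodes, form a fraction at most $2^{-6N^2+CN\ln N}$ of $\mathcal L_N$.*

**THEOREM 3.3.** *There is a constant $C$ such that, for all sufficiently large $N$, all but a fraction $N^{-N}$ of the graphs $G\in\mathcal L_N$ have the following properties.*

*(a) The number of branching nodes lies between $2N-C\ln N$ and $2N$.*

*(b) All but $C\ln N$ branching nodes have exactly two successors, and none has more than $2+C\ln N$.*

*(c) All but $CN$ of the $2^N$ states are vertices of $G$.*

*(d) Every local maximizer $(p,K)$ with transition graph $G$ satisfies*
$$N^{-8}\,2^{-N}\ \le\ H(p,K)\ \le\ N\ln2-I(p,K)\ \le\ N^{8}\,2^{-N}.$$

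In this count, a typical local maximizer is therefore not a global one, but its interaction is exponentially close to the global maximum.

The exceptional graphs in Theorem 3.3 can have any shape that Proposition 3.1 permits.

**THEOREM 3.4.** *Let $N$ be sufficiently large. Every strongly connected directed multigraph with between $1$ and $6N$ edges and with excess at most $2N$ has a subdivision isomorphic to a graph in $\mathcal L_N$.*

The restriction to $6N$ edges excludes no shape. Indeed, in a strongly connected graph of excess $b\ge1$, suppressing the vertices with one incoming and one outgoing edge leaves at most $3b$ edges.

Applied to a single vertex with $2N+1$ loops, Theorem 3.4 gives a state with $2N+1$ successors. Thus the bound $N+1$ of [5, Theorem 3.2] does not extend to maximization over stationary chains. For large $N$ the optimal bound in that setting is $2N+1$.

## 4 Rings of Repeated Cycles

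### 4.1 The Graphs

Put
$$\ell:=\lfloor M/d^{60}\rfloor,\qquad R:=\sqrt{M/\ell},$$
so that $d^{30}\le R\le2d^{30}$ for large $N$.

A *necklace* is a graph on $M$ vertices, built from special vertices $u_1,v_1,\dots,u_d,v_d$ and $3d$ internally disjoint paths. For each $j$ it contains

- a *forward path* from $u_j$ to $v_j$,
- a *return path* from $v_j$ to $u_j$,
- a *link* from $v_j$ to $u_{j+1}$, where $u_{d+1}:=u_1$.

Every path except the last link has between $\ell$ and $2\ell$ edges. The last link, called the *long link*, contains all remaining vertices. The branching nodes are $v_1,\dots,v_d$, and the excess is $d$.

The forward paths and the links form a cycle $\Gamma_0$, the *ring*. The $j$th forward and return paths form a cycle $\Gamma_j$. The indicator functions of $\Gamma_0,\dots,\Gamma_d$ are a basis of the circulations.

Now label the vertices bijectively by $\Omega$. The flows whose graph is the labelled necklace are
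$$P_z=\frac1Z\Big(1_{\Gamma_0}+R\sum_{j=1}^d z_j1_{\Gamma_j}\Big),\qquad z\in(0,\infty)^d,\tag{4}$$
where $Z$ normalizes. The labels influence $I(P_z)$ only through the vectors
$$g_0:=\frac{s(\Gamma_0)}{\sqrt M},\qquad g_j:=\frac{s(\Gamma_j)}{\sqrt\ell}\quad(1\le j\le d).$$
We regard $g=(g_0,\dots,g_d)$ as a point of $\mathbb R^D$, where $D:=d(d+1)$.

### 4.2 Stable Branching

We first explain the idea informally. In the range of $z$ that we use, $M\Delta(P_z)$ is close to
$$\tfrac12\Big|g_0+\sum_j z_jg_j\Big|^2+\sum_j\ln z_j+\text{const}.$$
The logarithms are concave, so they work against an interior minimum. Their curvature is small when all $z_j$ are large, that is, when the chain repeats each cycle $\Gamma_j$ many times before it moves on. Large $z_j$ are affordable if the vectors $z_jg_j$ nearly cancel. The concavity then matters only when all $z_j$ are rescaled together, and $g_0$ can be chosen to stabilize this one direction.

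These requirements prescribe only $O(N)$ of the $D$ coordinates of $g$. This is why sufficiently many labellings meet them.

To make this precise, let $\mathbf e$ be the last coordinate vector of $\mathbb R^d$. We call $g^*\in\mathbb R^D$ a *template* if the following conditions hold.

1. The vectors $g_1^*,\dots,g_{d-1}^*$ are orthogonal to $\mathbf e$.
2. The matrix $A$ with these columns satisfies $|Aw|\ge d^{-2}|w|$ for all $w$, and its Hilbert–Schmidt norm satisfies $\|A\|_{HS}\le d^2$.
3. The remaining vectors are
$$g_0^*=4\sqrt d\,\mathbf e,\qquad g_d^*=-\frac1d\sum_{j=1}^{d-1}g_j^*-4d^{-9/2}\,\mathbf e.$$

**PROPOSITION 4.1.** *For sufficiently large $N$, every labelled necklace whose vector $g$ lies within distance $3d^{-10}$ of a template belongs to $\mathcal L_N$.*

**PROPOSITION 4.2.** *There is a constant $C$ such that the following holds for sufficiently large $N$ and every necklace. Under a uniformly random labelling, $g$ lies within distance $3d^{-10}$ of a template with probability at least $e^{-CN\ln N}$.*

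## 5 Discussion

For stationary chains on many binary units, low entropy and extensive branching occur together. Almost every locally optimal graph uses nearly all the branching that the dimension bound allows, and it spreads this branching over as many states as possible, up to a logarithmic error.

This agrees qualitatively with the observations in [5], but it is not a theorem about those simulations. We impose no parallel update rule, our results are asymptotic, and a search algorithm need not sample $\mathcal L_N$ uniformly.

Two questions remain open. The first is whether almost every graph in $\mathcal L_N$ has exactly $2N$ branching nodes. Our count loses a factor $e^{O(N\ln N)}$, whereas a missing branching node costs a factor of about $2^N$, and this accounts for the logarithm in Theorem 3.3. The second is whether the results persist when graphs are weighted by their basins of attraction.

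## Appendix A: Proofs

From Section A.2 on, $N$ is assumed to be sufficiently large.

### A.1 Optimality Conditions

Let $\delta$ be a circulation of total mass zero on the graph of a flow $P$, and write $\delta(\omega)$ for its marginal. For small $|t|$, $P+t\delta$ is a flow with the same graph. Keeping the rows of $K$ outside $\operatorname{supp}p$ fixed, we obtain a continuous curve of stationary chains. At $t=0$,
$$\frac{d}{dt}h(P+t\delta)=-\sum\delta\ln K,\qquad \frac{d^2}{dt^2}h(P+t\delta)=-Q_P(\delta),\tag{5}$$
where
$$Q_P(\delta):=\sum\frac{\delta(\omega,\omega')^2}{P(\omega,\omega')}-\sum\frac{\delta(\omega)^2}{p(\omega)} .$$
The sums run over the respective supports. By the Cauchy–Schwarz inequality, $Q_P(\delta)\ge0$, with equality only if $\delta(\omega,\omega')=\delta(\omega)K(\omega'\,|\,\omega)$ throughout.

PROOF OF PROPOSITION 3.1. Suppose that the graph has $r$ components and excess $b>d$. The circulations of mass zero with $\sum\delta\psi=0$ form a space of dimension at least $b+r-1-d\ge r$.

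If $Q_P(\delta)=0$, then $\delta$ is determined by its marginal, and this marginal is $K$-invariant. Such circulations of mass zero form a space of dimension $r-1$. Hence some $\delta$ of mass zero leaves $\mu$ unchanged and has $Q_P(\delta)>0$. By (2) and (5), $I$ has positive second derivative along $\delta$. This contradicts local maximality. ∎

The next lemma shows that new edges can be disregarded. It rests on the infinite slope of the entropy at the boundary, as does the static theory in [7].

**LEMMA A.1.** *Let $P$ be a flow with graph $G$ such that all $P_\nu$ are strictly positive. If $P$ locally minimizes $\Delta$ among the flows with graph $G$, then $G\in\mathcal L_N$.*

PROOF. In this proof, constants may depend on $P$ and $N$. Let $S$ be the vertex set of $G$. Complete the kernel $K$ of $P$ by sending every state outside $S$ to a fixed state in $S$.

Let $(p',K')$ be a stationary chain close to $(p,K)$, with flow $P'$. Let $\theta$ be the $P'$-mass of the edges that start in $S$ but do not belong to $G$. The flow from $\Omega\setminus S$ into $S$ is at least $p'(\Omega\setminus S)/2$. By stationarity it equals the flow out of $S$, which is at most $\theta$. Hence the edges outside $G$ have total mass at most $3\theta$. If $\theta=0$, the hypothesis applies directly, so assume $\theta>0$.

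Decompose $P'$ into cycles and delete those not contained in $G$. This removes mass at most $3M\theta$. After normalization we obtain a flow $P''$ with graph $G$ and $|P'-P''|=O(\theta)$.

Both $\Phi\circ\mu$ and the terms of $h$ that belong to edges of $G$ are smooth near $P$. The edges counted by $\theta$ contribute at least $\theta\ln(\min_Sp'/\theta)$ to $h(P')$. All other terms of $h(P')$ are nonnegative. Therefore
$$\Delta(P')\ge\Delta(P'')+\theta\ln(1/\theta)-O(\theta)\ge\Delta(P)$$
whenever $(p',K')$ is close enough to $(p,K)$. ∎

### A.2 Proof of Proposition 4.1

Let $g^*$ be a template with $|g-g^*|\le3d^{-10}$. In (4), introduce coordinates $(u,w)\in\mathbb R\times\mathbb R^{d-1}$ by
$$z_d=d^5u,\qquad z_j=d^4u+w_j\quad(j<d).$$
Consider the compact cylinder $|u-1|\le\frac12$, $|w|\le d^3$. On it we have $z_j\ge1$ and $1+\sum_jz_j\le4d^5$. All estimates below are uniform on the cylinder.

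Since $M-2d\ell\le|\Gamma_0|\le M$ and $|\Gamma_j|\le4\ell$ for $j\ge1$, we have $Z=M(1+O(d^{-25}))$. Moreover,
$$\mu(P_z)=\frac{\sqrt M}{Z}\,y,\qquad y:=g_0+\sum_jz_jg_j .$$
The corresponding vector for the template is
$$y^*=4\sqrt d\,(1-u)\,\mathbf e+Aw .$$
It satisfies $|y^*|=O(d^5)$ and $|y-y^*|=O(d^{-5})$. Since $Aw\perp\mathbf e$, the expansion in (3) yields
$$M\Phi(\mu(P_z))=8d(1-u)^2+\tfrac12|Aw|^2+O(1).$$

The two edges leaving $v_j$ have masses $1/Z$ and $Rz_j/Z$. Hence $h(P_z)=Z^{-1}\sum_j\eta(Rz_j)$, where
$$\eta(r):=(1+r)\ln(1+r)-r\ln r=\ln r+1+O(1/r).$$
Also $\sum_{j<d}\ln(1+w_j/(d^4u))=O(d^{-1/2})$. So there is a number $\gamma$, independent of $(u,w)$, such that
$$M\Delta(P_z)=\gamma+8d(1-u)^2+d\ln u+\tfrac12|Aw|^2+O(1).$$

The three middle terms vanish at $(u,w)=(1,0)$. Their sum is at least $(2-\ln2)d$ when $|u-1|=\frac12$, and at least $d^2/2-d\ln2$ when $|w|=d^3$. Thus $\Delta(P_z)$ attains its minimum over the cylinder at an interior point.

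By (4), this point is a local minimum among all flows with the given graph. There $\mu=o(1)$, so all $P_\nu$ are positive by (1). Lemma A.1 now applies. ∎

### A.3 Gaussian Comparison for Rare Events

The event in Proposition 4.2 is too rare for a central limit theorem with additive error $M^{-O(1)}$. We therefore apply Lindeberg's replacement method [6] with relative errors. More general comparisons of this type are due to Zaitsev [14].

**LEMMA A.2.** *Let $\Sigma$ be a positive semidefinite $D\times D$ matrix with operator norm $\|\Sigma\|\le1$. Let $y_i\in\mathbb R^D$ be finitely many vectors with*
$$|y_i|\le M^{-1/3},\qquad \Big\|\sum_iy_iy_i^{\top}-\Sigma\Big\|\le d^{-26}.$$
*Let $X=\sum_i\epsilon_iy_i$ with independent uniform signs $\epsilon_i$, and let $Y$ be a centred Gaussian vector with covariance $\Sigma$. Then every Borel set $B$ satisfies*
$$\operatorname{Prob}\{\operatorname{dist}(X,B)\le d^{-10}\}\ \ge\ \tfrac12\operatorname{Prob}\{Y\in B\}-3e^{-N^2}.$$

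PROOF. Let $\xi$ be a standard Gaussian vector in $\mathbb R^D$. Gaussian concentration gives $\operatorname{Prob}\{|\xi|>3d\}\le e^{-N^2}$. Let $B'$ be the closed $\frac12d^{-10}$-neighbourhood of $B$, put $\rho:=d^{-12}$, and define
$$f(x):=\operatorname{Prob}\{x+\rho\xi\in B'\}+e^{-N^2}.$$
For a unit vector $v$ and $1\le k\le3$,
$$\partial_v^kf(x)=\rho^{-k}\,\mathbb E\big[1_{B'}(x+\rho\xi)\,\mathrm{He}_k(\langle\xi,v\rangle)\big],$$
where $\mathrm{He}_k$ is the $k$th Hermite polynomial.

On the event $|\langle\xi,v\rangle|\le2N$, this polynomial is bounded by $(4N)^k$. The complementary event contributes at most $e^{-N^2}$ to the absolute value of the expectation. Hence
$$|\partial_v^kf|\le\Lambda^kf,\qquad \Lambda:=4N/\rho .$$
In particular, $f(x+y)\le e^{\Lambda|y|}f(x)$ for all $x,y$.

Let $\zeta$ be either a uniform sign or a standard normal variable. Since $\Lambda|y_i|=o(1)$, Taylor's formula gives in both cases
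$$\mathbb Ef(x+\zeta y_i)=f(x)+\tfrac12\partial^2_{y_i}f(x)+O\big(\Lambda^3|y_i|^3f(x)\big).$$
Both expectations equal $(1+o(1))f(x)$. Their ratio is therefore $\exp O(\Lambda^3|y_i|^3)$, uniformly in $x$.

Replace the signs in $X$ by normal variables, one at a time. Since
$$\Lambda^3\sum_i|y_i|^3\le2D\Lambda^3M^{-1/3}=o(1),$$
we obtain $\mathbb Ef(X)\ge\frac12\mathbb Ef(Y')$. Here $Y'$ is a centred Gaussian vector with covariance $\Sigma':=\sum_iy_iy_i^\top$.

Realize $Y=\Sigma^{1/2}\xi'$ and $Y'=\Sigma'^{1/2}\xi'$ with an independent copy $\xi'$ of $\xi$. We have
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}\le d^{-13}.$$
If $Y\in B$ and $|\xi|,|\xi'|\le3d$, then $Y'+\rho\xi\in B'$. Thus $\mathbb Ef(Y')\ge\operatorname{Prob}\{Y\in B\}-e^{-N^2}$.

Finally, if $X+\rho\xi\in B'$ and $|\xi|\le3d$, then $\operatorname{dist}(X,B)\le d^{-10}$. Thus $\mathbb Ef(X)\le\operatorname{Prob}\{\operatorname{dist}(X,B)\le d^{-10}\}+2e^{-N^2}$. The three inequalities together prove the lemma. ∎

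### A.4 Proof of Proposition 4.2

*Step 1: Independent switches.* For an inner vertex $t$ of a path, let $t^-$ and $t^+$ be its predecessor and successor. Fix pairs $(t,t')$ of inner vertices in the following classes:

- for each $j=1,\dots,d$, class $j$ consists of $\lfloor\ell/4\rfloor$ pairs with $t$ on the $j$th return path and $t'$ on the long link;
- class $0$ consists of $\lfloor M/8\rfloor$ pairs with both vertices on the long link.

The paths are long enough to choose these so that the triples $\{t^-,t,t^+\}$ around all chosen vertices are disjoint.

Take a uniformly random labelling $x$. Then exchange the two labels of each pair with probability $\frac12$, independently. The resulting labelling is again uniform.

Each edge meets at most one chosen vertex, and $\psi$ is affine in each argument. So, conditionally on $x$,
$$g=\bar g+\sum_i\epsilon_iy_i ,$$
with one independent uniform sign $\epsilon_i$ for each pair. To describe $y_i$, put
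$$q:=\tfrac12(x_t-x_{t'}),\qquad n_t:=x_{t^-}+x_{t^+}.$$
For a pair of class $j\ge1$, the vector $y_i$ has block $j$ equal to $(q,\ n_t\odot q)/\sqrt\ell$ and block $0$ equal to $-(q,\ n_{t'}\odot q)/\sqrt M$. For a pair of class $0$, block $0$ equals $(0,\ (n_t-n_{t'})\odot q)/\sqrt M$. All other blocks vanish. In particular, $|y_i|\le M^{-1/3}$.

*Step 2: The covariance.* Let $\Sigma$ be the diagonal matrix whose block $0$ is $\operatorname{diag}(0,\frac14\mathrm{Id}_N)$ and whose other blocks are $\operatorname{diag}(\frac18\mathrm{Id}_N,\frac14\mathrm{Id}_N)$.

Deleting block $0$ from the vectors of the classes $j\ge1$ changes each entry of $\sum_iy_iy_i^\top$ by $O(1/R)$. We consider the entries after this deletion.

Any bounded number of labels is within total variation distance $O(1/M)$ of independent uniform labels. For independent labels, $q$, $n_t$ and $n_{t'}$ are independent and centred, with covariances $\frac12\mathrm{Id}_N$, $2\,\mathrm{Id}_N$ and $2\,\mathrm{Id}_N$. Different pairs involve disjoint sets of vertices. Hence each entry has mean within $O(1/\ell)$ of the corresponding entry of $\Sigma$, and variance $O(1/\ell)$.

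By Chebyshev's inequality and a union bound over the entries, with probability $1-o(1)$,
$$\Big\|\sum_iy_iy_i^\top-\Sigma\Big\|=O(Dd^{-30})\le d^{-26}.\tag{6}$$

*Step 3: The mean.* Divide the coordinates of $g$ into three groups:

- the *frozen* coordinates are the first $N$ coordinates of $g_0$;
- the *free* coordinates are the first $d-1$ coordinates of each of $g_1,\dots,g_{d-1}$;
- the *pinned* coordinates are the remaining ones, at most $3d$ in number.

Fix a coordinate of $\psi$. The product of its values on two distinct edges of $\Gamma_j$ has mean zero for independent labels, and hence mean $O(1/M)$ in our setting. Every coordinate of $g$ therefore has second moment $O(1)$.

Since all labels sum to zero, the frozen part of $g$ is $-M^{-1/2}$ times the sum of the at most $2d\ell$ labels off the ring. Its coordinates have second moment $O(d\ell/M)=O(d^{-59})$.

By Jensen's inequality, the same bounds hold for $\bar g=\mathbb E[g\,|\,x]$. By Markov's inequality, with probability at least $\frac12$ the labelling $x$ satisfies both (6) and
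$$|\bar g_{\rm frozen}|\le d^{-10},\qquad|\bar g_{\rm free}|=O(d),\qquad|\bar g_{\rm pinned}|=O(\sqrt d).\tag{7}$$
Fix such an $x$.

*Step 4: The Gaussian probability.* Let $Y$ be a centred Gaussian vector with covariance $\Sigma$, and consider $\bar g+Y$. Its coordinates are independent. The frozen ones are constant, and the others have variance $\frac18$ or $\frac14$.

The free coordinates form a square matrix $A$. Given the other columns, the component of one column along a unit normal to their span is Gaussian with variance at least $\frac18$. Hence, with probability $1-O(d^{-1/2})$, every column has distance at least $d^{-3/2}$ from the span of the others. In that case
$$|Aw|\ge d^{-3/2}\max_j|w_j|\ge d^{-2}|w| .$$
By (7) and Markov's inequality, $\|A\|_{HS}=O(d)$ with probability at least $\frac34$.

So, with probability at least $\frac12$, the matrix $A$ is the free part of a template $g^*$ and satisfies $\|A\|_{HS}=O(d)$. Since $|g_d^*|\le d^{-1/2}\|A\|_{HS}+1$, we then have $|g^*_{\rm pinned}|=O(\sqrt d)$.

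Given such an $A$, consider the cube of side $d^{-11}$ centred at $g^*_{\rm pinned}$. By (7), the density of the pinned coordinates on this cube is at least $e^{-O(d)}$. The cube has volume at least $d^{-33d}$ and diameter at most $d^{-10}$. Hence $\bar g+Y$ lies within $2d^{-10}$ of a template with probability at least $e^{-O(N\ln N)}$.

By Lemma A.2, $g$ lies within $3d^{-10}$ of a template with conditional probability at least $e^{-O(N\ln N)}$. Averaging over $x$ completes the proof. ∎

### A.5 Proof of Theorem 3.2 and of Theorem 3.3 (a)–(c)

The long link is the only path of a necklace with more than $2\ell$ edges. Starting from it, all other paths can be identified in order. So necklaces have no nontrivial automorphisms, and the $(\ell+1)^{3d-1}$ choices of lengths give nonisomorphic graphs. Propositions 4.1 and 4.2 yield
$$|\mathcal L_N|\ \ge\ (\ell+1)^{3d-1}\,M!\;e^{-O(N\ln N)}\ \ge\ M!\,M^{3d}\,e^{-O(N\ln N)}.\tag{8}$$
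Since $M^{3d}=2^{6N^2}$, this is the lower bound in Theorem 3.2.

For the upper bound we use the standard pairing of half-edges, as in [9, 10]. Consider graphs on $m$ states with all in- and outdegrees positive, excess $b\le d$, and $k\le b$ branching nodes. There are $\binom Mm$ vertex sets, at most $M^b$ sequences of indegrees, and at most $M^k2^b$ sequences of outdegrees. Given the degrees, there are at most $(m+b)!\le m!\,(2M)^b$ graphs. The number of graphs with parameters $(m,b,k)$ is thus at most
$$\frac{4^b\,M!\,M^{2b+k}}{(M-m)!}.\tag{9}$$

By Proposition 3.1, summing (9) gives $|\mathcal L_N|\le M!\,M^{3d}e^{O(N)}$. The terms with $b=0$ sum to at most $e\,M!$. Together with (8), this proves Theorem 3.2.

By (8) and (9), the graphs with $k<d-C\ln N$ form a fraction at most $e^{O(N\ln N)}M^{-C\ln N}$ of $\mathcal L_N$. Those with $M-m>CN$ form a fraction at most $e^{O(N\ln N)}/\lfloor CN\rfloor!$. For a large constant $C$, both fractions are below $\frac13N^{-N}$. This gives (a) and (c).

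Property (b) follows from (a). Indeed, the sum of $|\operatorname{supp}K(\cdot\,|\,\omega)|-2$ over the branching nodes equals $b-k\le C\ln N$. ∎

### A.6 Proof of Theorem 3.3 (d)

A *cycle system* is a nonempty union $\Gamma$ of vertex-disjoint cycles. We call it *balanced* if every coordinate of $s(\Gamma)$ has absolute value at most $2N^2\sqrt M$.

*Step 1: In almost all graphs, every cycle system is balanced.* A system with $n$ vertices is a permutation of an $n$-subset of $\Omega$, so there are $M!/(M-n)!$ such systems. Choose one uniformly. It has more than $N^4$ loops with probability at most $1/(N^4)!$.

Given a cycle type with at most $N^4$ loops, the system is the image of a fixed one under a uniform permutation of $\Omega$. Each coordinate of $s(\Gamma)$ then has mean $O(N^4)$, and it changes by at most $8$ under a transposition.

We use the martingale inequality for permutations [8]. It states that a function on the permutations of $M$ points which changes by at most $c$ under transpositions deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2Mc^2))$. It follows that a fraction at most $e^{-N^4/200}$ of the systems is unbalanced.

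As in (9), a given system with $n$ vertices is contained in at most
$$\sum_{m\ge n}\sum_{b\le d}\binom{M-n}{m-n}M^{2b}(m-n+b)!\ \le\ (M-n)!\;e^{O(N^2)}$$
graphs of $\mathcal L_N$. Summing over $n$, we find that fewer than $M!$ of these graphs contain an unbalanced system. By (8), they form a fraction below $\frac13N^{-N}$.

From now on, let $G\in\mathcal L_N$ satisfy (a) and (c) and contain only balanced systems. Let $P$ be the flow of any local maximizer with graph $G$.

*Step 2: Two optimality conditions.* By the ear decomposition, a component of excess $b'\ge1$ is a union of $b'+1$ cycles. The components of excess zero together form one cycle system. Thus $G$ is covered by at most $2d+1$ systems. One of them, $\Gamma^*$, has $n^*\ge M/(10N)$ edges.

The uniform distribution $U^*$ on the edges of $\Gamma^*$ is a flow, and
$$|\mu(U^*)|^2=|s(\Gamma^*)/n^*|^2=O(N^7/M).\tag{10}$$
By (1), all entries of all $U^*_\nu$ are at least $\frac15$. Since $\Gamma^*$ lies in $G$, all $P_\nu$ are strictly positive.

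Now let $\Gamma$ be any cycle system in $G$, with $n$ edges and uniform flow $U$. Apply (5) to $P$ and to each $P_\nu$, in the direction $\delta=1_\Gamma-nP=n(U-P)$. The first derivative of $I$ vanishes, so
$$I(P)=\frac1n\sum_{(\omega,\omega')\in\Gamma}\ln K(\omega'\,|\,\omega)+\sum_\nu\sum_{\sigma,\tau}U_\nu(\sigma,\tau)\ln\frac1{K_\nu(\tau\,|\,\sigma)}.\tag{11}$$
The second derivative is nonpositive, that is, $Q_P(\delta)\le\sum_\nu Q_{P_\nu}(\delta_\nu)$. This implies
$$\sum_{(\omega,\omega')\in\Gamma}\Big(\frac1{P(\omega,\omega')}-\frac1{p(\omega)}\Big)\le n^2\sum_\nu\sum_{\sigma,\tau}\frac{(U_\nu(\sigma,\tau)-P_\nu(\sigma,\tau))^2}{P_\nu(\sigma,\tau)}.\tag{12}$$

*Step 3: The upper bound.* Take $\Gamma=\Gamma^*$. Let $\kappa$ be the smallest value of $K$ on $\Gamma^*$, and let $\lambda$ be the smallest entry of the kernels $K_\nu$.

Stationarity gives $p_\nu\ge\lambda$, and hence $P_\nu\ge\lambda^2$. Each term on the left of (12) is at least $1/K(\omega'\,|\,\omega)-1\ge0$. Therefore
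$$1/\kappa\le1+4NM^2/\lambda^2 .$$
At most $d$ edges of $\Gamma^*$ have $K<1$. So (11) and $I\le N\ln2$ give
$$\tfrac15\ln(1/\lambda)\le N\ln2+\frac d{n^*}\ln(1/\kappa).$$
Since $d/n^*=o(1)$, these two inequalities imply $\ln(1/\lambda)=O(N)$ and $\ln(1/\kappa)=O(N)$.

By Gibbs' inequality, the last term of (11) is at least $\sum_\nu h(U^*_\nu)=N\ln2-\Phi(\mu(U^*))$. With (2), (3) and (10), we conclude that
$$h(P)\le\Delta(P)\le\Phi(\mu(U^*))+\frac d{n^*}\ln(1/\kappa)=O(N^7/M).\tag{13}$$

*Step 4: The lower bound.* By (2), (3) and (13), $|\mu(P)|^2=O(N^7/M)$. In particular, all entries of all $P_\nu$ are at least $\frac15$.

By (a), $G$ has a branching node, and so it has an edge $\alpha$ with transition probability at most $\frac12$. Apply (12) to a cycle $\Gamma$ through $\alpha$. The left side is at least $1/(2P(\alpha))$. By (1), and because $\Gamma$ is balanced, the right side is
$$O\big(|s(\Gamma)-n\mu(P)|^2\big)=O(N^7M).$$
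Hence $h(P)\ge P(\alpha)\ln2\ge N^{-8}/M$ for large $N$. Together with (13), this proves (d). The three exceptional fractions sum to at most $N^{-N}$. ∎

### A.7 Proof of Theorem 3.4

Let $F$ be the multigraph. Add up one cycle through each edge and normalize. This gives a circulation $\pi$ of mass one with $\pi_\alpha\ge(6N)^{-2}$ for every edge $\alpha$.

The space $T$ of circulations of mass zero on $F$ has dimension at most $d$. Let $J$ be the orthogonal projection onto $T$, followed by a linear isometry of $T$ into $\mathbb R^d$. Put
$$\mu_\alpha:=\tfrac1{20}J(1_\alpha-\pi),\qquad\text{so that}\qquad|\mu_\alpha|\le\tfrac1{10}.$$

Subdivide each edge into $L:=\lfloor M^{1/4}\rfloor$ edges. Label the original vertices independently and uniformly. Independently for each $\alpha$, label the inner vertices of path $\alpha$ by running $N$ independent stationary two-state chains, whose pair laws are given by (1) with parameter $\mu_\alpha$.

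All transition probabilities of these chains lie in $[0.38,\,0.62]$. Two given vertices therefore receive the same label with probability at most $0.62^N$. Since $(6NL)^2\,0.62^N\to0$, all labels are distinct with probability $1-o(1)$.

The two-state chains mix geometrically at a uniform rate. So the average $\hat\mu_\alpha$ of $\psi$ along path $\alpha$ satisfies $\mathbb E|\hat\mu_\alpha-\mu_\alpha|^2=O(d/L)$. By Markov's inequality, there is an injective labelling with $|\hat\mu_\alpha-\mu_\alpha|\le L^{-1/3}$ for all $\alpha$. Fix such a labelling.

The flows with this labelled graph correspond to the positive vectors $w\in\pi+T$. The flow $P_w$ gives mass $w_\alpha/L$ to each edge of path $\alpha$, and it satisfies
$$\big|\mu(P_w)-\tfrac1{20}J(w-\pi)\big|\le L^{-1/3},\qquad 0\le h(P_w)\le\frac{\ln(6N)}L .$$

Consider the closed ball of radius $\frac12(6N)^{-2}$ about $\pi$ in $\pi+T$. All its points are positive, and on it all unit marginals of $P_w$ are positive. By (2) and (3), the defect is $O(L^{-2/3})$ at the centre. On the relative boundary it is at least a positive constant times $N^{-4}$. So the defect has a minimum in the relative interior of the ball; this is trivial if $T=\{0\}$. Lemma A.1 completes the proof. ∎
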